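\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\smartparagraph}[1]{\medskip\noindent{\bf #1}}

\title{Last-Iterate Convergence of Reward Profiling\\ via Comparison with a Fair Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward profiling keeps a policy gradient step only when fresh rollouts rate the new policy at least as highly as the old one. Ahmed, Bergou, Wang and Dutta state that its last iterate is $\Ocal(T^{-1/4})$-optimal with high probability. The statement is false as printed. We correct it and give a short proof, based on the observation that the acceptance test is never much worse than a fair coin. One exponential drift inequality then controls the last iterate directly, with no monotonicity lemma and no passage through the best iterate. We assume gradient domination, which the original argument uses without assuming. The rate $\Ocal(T^{-1/4})$ then holds at evaluation accuracy $\epsilon=T^{-1/2}$, and at the original accuracy $\epsilon=T^{-1/4}$ if the variance of the return stays away from zero. Two counterexamples show that neither gradient domination nor, at the original accuracy, the variance condition can be omitted.
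\end{abstract}

\section{Introduction}

Policy gradient (PG) methods improve a parameterized policy by stochastic gradient ascent on its expected return. Their gradient estimates are noisy, so an individual step may well do harm. The reward profiling framework of \citet{ahmed} guards against this. Its \texttt{Lookback} rule evaluates the current and the proposed policy on $E$ rollouts each and keeps the one with the larger average. Their main result, Theorem~1, concerns REINFORCE with a smooth policy class, returns in $[0,B]$, a step size of order $T^{-1/2}$, and $E=\frac{B^2}{2\epsilon^2}\ln\frac{2T}{\delta}$. It asserts that the optimality gap after $T$ steps is $\Ocal(T^{-1/4})$ with probability at least $1-\delta$. The statement leaves $\epsilon$ open, and the proof takes $\epsilon=\Ocal(T^{-1/4})$.

That proof first finds a good iterate and then argues that the last one is almost as good. Three of its steps are not justified. Its ascent inequality is for an update that is always accepted, whereas acceptance depends on the gradient estimate. It allows each accepted step to lose $2\epsilon$ but counts this loss only once. Finally, it applies to all smooth policy classes a gradient domination lemma that concerns the direct parameterization \citep[Lemma~4.1]{agarwal}. There is also a mismatch of scales: a step changes the value by about $T^{-1/2}$, far less than the evaluation error. This raises the following question.
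\begin{center}
\emph{Why should Lookback converge when its test is too noisy to tell good steps from bad ones?}
\end{center}
Our answer is that the test need not be accurate. Accepting by the toss of a fair coin would only halve the expected progress, and the test is almost as good as that coin. Our contributions are the following.

\smartparagraph{A short proof (\S\ref{sec:analysis}).}
Lemma~\ref{lem:coin} compares the test with a coin. Lemma~\ref{lem:drift} turns the comparison into a one-step inequality, and iterating it gives the last-iterate rate $\Ocal(T^{-1/4})$ with no logarithmic factor (Theorem~\ref{thm:main}). We use no lemma of \citet{ahmed}. We also need only a second moment of the gradient estimate, where their proof needs an almost sure bound.

\smartparagraph{A corrected statement (\S\ref{sec:analysis}).}
We do not prove the theorem as printed, because it is false. Proposition~\ref{prop:dom} refutes it in the absence of gradient domination. Proposition~\ref{prop:eps} refutes it at $\epsilon=\Theta(T^{-1/4})$ even with gradient domination and a softmax policy. Theorem~\ref{thm:main} therefore assumes gradient domination, and either a smaller $\epsilon$ or returns of nonvanishing variance. Its proof is independent of the counterexamples.

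\section{Related Work}

Two lines of research bear on our analysis: \emph{(i)} global convergence of stochastic gradient methods, and \emph{(ii)} methods that act on noisy comparisons.

\smartparagraph{(i) Convergence under gradient domination.}
PG methods can stall at suboptimal points even when the class contains an optimal policy \citep{bhandari}, so global guarantees need extra structure. Under weak gradient domination, \citet{yuan} bound the expected gap of vanilla PG and \citet{weissmann} obtain almost sure rates. Controlling a process through its exponential is the drift method of \citet{hajek}, and \citet{harvey} use a related moment generating function recursion for the last iterate of stochastic gradient descent. These works have no acceptance test.

\smartparagraph{(ii) Noisy comparisons.}
Stochastic line searches choose sample sizes adaptively to make their tests reliable \citep{paquette}. The analysis of the minibatch three points method pays for the full evaluation error at every step \citep[Lemma~2]{boucherouite}; in our setting that accounting would require $E$ of order $T^2$. Closest to our argument is Lemma~3 of \citet{safaryan}, on sign descent. It combines the Chebyshev and Berry--Esseen inequalities to find a batch size beyond which a sample mean has the correct sign with probability above $1/2$.

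\medskip
Lemma~\ref{lem:coin} adapts the calculation of Safaryan and Richt\'arik, and the final iteration follows Hajek. What we add is their use for an accept-or-reject rule, together with the observation that rejection supplies the exponential moment that the gradient estimate may lack. We know of no proof of the theorem other than the original argument.

\section{Preliminaries}

Consider a Markov decision process (MDP) with rewards $r(s,a)\in[0,R_{\max}]$, discount factor $\gamma\in[0,1)$ and a fixed initial distribution. The return $\sum_k\gamma^k r(s_k,a_k)$ of a trajectory lies in $[0,B]$, where $B=R_{\max}/(1-\gamma)$. For $\theta\in\mathbb{R}^d$, let $J(\theta)$ be the expected return of the policy $\pi_\theta$, and put
\[
J^*=\sup_\theta J(\theta),\qquad \Delta(\theta)=J^*-J(\theta).
\]
From one trajectory of $\pi_\theta$, REINFORCE \citep{williams} forms
\begin{equation}\label{eq:G}
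G=\sum_{k\ge0}\nabla\log\pi_\theta(a_k\mid s_k)\sum_{j\ge k}\gamma^j r(s_j,a_j).
\end{equation}
The policy gradient theorem \citep{sutton} says that $\E G=\nabla J(\theta)$.

We use three classical inequalities.
\begin{itemize}
\item \emph{Cantelli.} If $S$ has mean $0$ and variance $1$, then $\Prob(S\le-x)\le1/(1+x^2)$ for $x>0$.
\item \emph{Hoeffding} \citep{hoeffding}. If $S$ is a sum of $n$ independent terms, each confined to an interval of length $c$, then $\Prob(S-\E S\ge x)\le e^{-2x^2/(nc^2)}$ for $x>0$.
\item \emph{Berry--Esseen} (see \citealp{shevtsova}, for the constant). If $Z_1,\dots,Z_n$ are i.i.d.\ with mean $0$ and variance $1$, the distribution function of $n^{-1/2}\sum_iZ_i$ is everywhere within $\E|Z_1|^3/(2\sqrt n)$ of the standard normal distribution function $\Phi$.
\end{itemize}

\section{Reward Profiling Framework}

We study the Lookback rule of \citet{ahmed} without modification. Fix $\theta_0$. At step $t$, draw $G_t$ from \eqref{eq:G} at $\theta_t$ and propose $\theta_t'=\theta_t+\eta G_t$. Let $\hat J(\theta_t)$ and $\hat J(\theta'_t)$ be the average returns of $E$ rollouts of each policy. As in their analysis, all rollouts are drawn afresh and independently. The update is
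\[
\theta_{t+1}=\begin{cases}\theta'_t,&\hat J(\theta'_t)\ge\hat J(\theta_t),\\ \theta_t,&\text{otherwise.}\end{cases}
\]
We write $\Delta_t=\Delta(\theta_t)$, and $\E_t$ for expectation given $\theta_0,\dots,\theta_t$.

\section{Convergence Analysis}\label{sec:analysis}

Suppose a proposal changes the value by $\mu$ and is accepted with probability $p$. Its expected gain is $p\mu$, while a fair coin would gain $\mu/2$. We begin by bounding the shortfall. Division by $v=0$ gives $+\infty$ throughout.

\begin{lemma}[Fair coin]\label{lem:coin}
Fix $\theta,\theta'$, and let $\mu=J(\theta')-J(\theta)$ and $p=\Prob(\hat J(\theta')\ge\hat J(\theta))$. If the return of $\pi_\theta$ has standard deviation at least $v\ge0$, then
\[
\frac\mu2-p\mu\le\min\Bigl\{\frac{3B}{2E},\ \beta|\mu|\Bigr\},
\qquad\text{where }\beta=\min\Bigl\{\frac12,\ \frac{B}{v\sqrt E}\Bigr\}.
\]
\end{lemma}

The shortfall is thus $\Ocal(1/E)$, although the evaluation error is of order $1/\sqrt E$. To relate $\mu$ to the gradient we use the assumption of \citet{ahmed}.

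\begin{assumption}[Smoothness]\label{ass:smooth}
The map $\theta\mapsto\pi_\theta$ is smooth. The Fisher matrix $F(\theta)=\E[\nabla\log\pi_\theta\,\nabla\log\pi_\theta^\top]$, taken under the discounted state--action visitation distribution of $\pi_\theta$, satisfies $\|F(\theta)\|\le\sigma$.
\end{assumption}

We need only two consequences: for some constants $L$ and $M$,
\begin{equation}\label{eq:LM}
\nabla J\text{ is $L$-Lipschitz}\qquad\text{and}\qquad \E\|G\|^2\le M^2.
\end{equation}
Appendix~\ref{app:smooth} derives both, reading ``smooth'' as a uniform bound on the first two derivatives. Our proof applies to any policy class and any unbiased estimator that satisfy \eqref{eq:LM}. The next assumption is the property that the original argument uses to pass from small gradients to small gaps.

\begin{assumption}[Gradient domination]\label{ass:dom}
There are $\kappa>0$ and $D>\Delta_0$ such that $\Delta(\theta)\le\kappa\|\nabla J(\theta)\|$ whenever $\Delta(\theta)\le D$.
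\end{assumption}

We impose the inequality only on a level set, since on all of $\mathbb{R}^d$ it would force $J$ to be constant. Indeed, gradient \emph{descent} on $J\ge0$ with step $1/L$ drives $\nabla J$ to zero and never decreases $\Delta$. (For a limitation of this kind, see also Theorem~3.5 of \citealp{beyond}.)

From now on $v\ge0$ is the infimum, over $\{\Delta\le D\}$, of the standard deviation of the return. Define $\lambda,\xi>0$ by
\begin{equation}\label{eq:par}
\frac1\lambda=32M^2\eta+\frac B{\sqrt E},\qquad
\xi^2=6LM^2\eta+\frac{4B}{\eta T}+\frac1E\min\Bigl\{\frac{6B}{\eta},\ \frac{8M^2B^2}{v^2}\Bigr\}.
\end{equation}

\begin{lemma}[Drift]\label{lem:drift}
Under Assumption~\ref{ass:smooth}, whenever $\Delta_t\le D$,
\[
\E_t\,e^{\lambda(\Delta_{t+1}-\Delta_t)}\le1-\frac{\lambda\eta}4\bigl(\|\nabla J(\theta_t)\|^2-\xi^2\bigr).
\]
\end{lemma}

By gradient domination, $e^{\lambda\Delta_t}$ therefore contracts in expectation until the gap is of order $\kappa\xi$. This gives the main result.

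\begin{theorem}[Convergence]\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:dom} hold and fix $\delta\in(0,1)$. Take $\eta=\Theta(T^{-1/2})$ and $E=\bigl\lceil\frac{B^2}{2\epsilon^2}\ln\frac{2T}\delta\bigr\rceil$, where either
\[
\text{(a) }\ \epsilon=\Ocal(T^{-1/2}),\qquad\text{or}\qquad\text{(b) }\ \epsilon=\Ocal(T^{-1/4})\ \text{ and }\ v>0.
\]
Then for all sufficiently large $T$, with probability at least $1-\delta$,
\[
J^*-J(\theta_T)\le2\kappa\xi+\frac1\lambda\ln\frac6\delta=\Ocal(T^{-1/4}).
\]
\end{theorem}

Case (a) gives the conclusion of \citet{ahmed} on every instance with gradient domination. Case (b) does so with their budget of order $\sqrt T\ln(T/\delta)$ rollouts per step. We have read their $\eta=\Ocal(T^{-1/2})$ as an exact order, as their telescoping step also requires.

\begin{remark}
The \texttt{Mix-up} variant with a fixed weight $\omega\in(0,1]$ is Lookback with step size $\omega\eta$, so the theorem covers it. The proofs also allow any rule for breaking ties. We make no claim about the \texttt{Three-Points} variant.
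\end{remark}

\smartparagraph{Need for the added hypotheses.}
The two propositions below show that neither hypothesis added to the printed statement can be deleted. Each uses one instance for all $T$.

\begin{proposition}[No gradient domination]\label{prop:dom}
There is an instance satisfying Assumption~\ref{ass:smooth} on which $\Delta_T=B/2$ for all $T$, $\eta$ and $E$.
\end{proposition}

\begin{proposition}[Vanishing variance]\label{prop:eps}
There is an MDP with countably many states and two actions, with a one-parameter softmax policy, that satisfies Assumptions~\ref{ass:smooth} and~\ref{ass:dom} and has the following property. Fix $\delta\in(0,1)$, and let $0<\eta=\Ocal(T^{-1/2})$, $\epsilon=\Theta(T^{-1/4})$ and $E$ be as in Theorem~\ref{thm:main}. Then $\Prob(\Delta_T\ge cT^{-2/9})\to1$ for some constant $c>0$.
\end{proposition}

Since $2/9<1/4$, this contradicts the rate $\Ocal(T^{-1/4})$. In the example the main reward becomes almost deterministic near the optimum, so the two evaluations sometimes agree on it exactly. A tiny delayed reward then decides the comparison in favor of the worse policy.

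\section{Conclusion and Open Challenges}

Lookback converges because its test is nearly as good as a fair coin, and this fact leads to the last-iterate rate through a single drift inequality. When $v=0$, accuracy $\epsilon=T^{-1/2}$ suffices and $\epsilon=T^{-1/4}$ does not; we have not determined the critical exponent. We also do not know whether $\epsilon=T^{-1/4}$ suffices on every fixed finite MDP satisfying our two assumptions. Treating Three-Points in the same way would need a version of Lemma~\ref{lem:coin} for three candidates.

\appendix
\section*{APPENDIX}

\smartparagraph{Organization.}
Section~\ref{app:theory} proves the convergence theorem. The argument occupies \ref{app:coin}--\ref{app:main}, and \ref{app:smooth} checks the routine bounds \eqref{eq:LM}. Section~\ref{app:counter} contains the counterexamples.

\section{Theoretical Guarantee}\label{app:theory}

\subsection{Comparison with a Fair Coin (Proof of Lemma~\ref{lem:coin})}\label{app:coin}

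Assume $\mu\ne0$. Let $\bar Z=\operatorname{sign}(\mu)\bigl(\hat J(\theta')-\hat J(\theta)\bigr)$ and $w=\Prob(\bar Z\le0)$. We have $p\ge1-w$ if $\mu>0$ and $p\le w$ if $\mu<0$. In both cases
\begin{equation}\label{eq:w}
\mu/2-p\mu\le|\mu|\,(w-\tfrac12),
\end{equation}
so we may assume $w>\frac12$.

The variable $\bar Z$ is an average of $E$ i.i.d.\ terms in $[-B,B]$ with mean $|\mu|$ and standard deviation $\bar v\ge v$. Here $\bar v>0$, since otherwise $w=0$. Put $x=|\mu|\sqrt E/\bar v$. Cantelli's inequality gives $w\le1/(1+x^2)$, so $x<1$. By convexity, $\Phi(-x)\le\frac12-\frac x3$ on $[0,1]$. Each term has third absolute central moment at most $2B\bar v^2$, so the Berry--Esseen inequality gives
\[
0<w-\frac12\le-\frac x3+\frac B{\bar v\sqrt E}=\frac{B-E|\mu|/3}{\bar v\sqrt E}.
\]
Hence $|\mu|<3B/E$ and $w-\frac12\le\beta\le\frac12$. Both bounds now follow from \eqref{eq:w}. \qed

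\subsection{One-Step Drift (Proof of Lemma~\ref{lem:drift})}

Condition on the proposal, and let $\mu$ and $p$ be as in Lemma~\ref{lem:coin} for the pair $\theta_t,\theta_t'$. Write $\ell=\mu/2-p\mu$ and $h(y)=e^{-y}-1+y$. The conditional mean of $e^{\lambda(\Delta_{t+1}-\Delta_t)}$ is
\begin{equation}\label{eq:id}
1+p\,(e^{-\lambda\mu}-1)=1-\frac{\lambda\mu}2+\lambda\ell+p\,h(\lambda\mu).
\end{equation}
With $z=\lambda|\mu|$, we claim that $p\,h(\lambda\mu)\le\min\{z^2,z\}$. For $\mu\ge0$ this holds because $0\le h(z)\le\min\{z^2,z\}$. For $\mu<0$, Hoeffding's inequality for the $2E$ rollouts gives $p\le e^{-E\mu^2/B^2}\le e^{-z^2}$, and so
\[
p\,h(-z)\le e^{z-z^2}\int_0^zye^{-y}\,dy\le\tfrac12e^{1/4}\min\{z^2,z\}\le\min\{z^2,z\}.
\]

Now let $g=\|\nabla J(\theta_t)\|$ and split $\mu=\mu_1+\mu_2$, where $\mu_1=\eta\langle\nabla J(\theta_t),G_t\rangle$. By unbiasedness and \eqref{eq:LM},
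\[
\E_t\mu_1=\eta g^2,\qquad \E_t\mu_1^2\le\eta^2M^2g^2,\qquad \E_t|\mu_2|\le b:=\tfrac12LM^2\eta^2.
\]
Since $|\mu|\le2\max\{|\mu_1|,|\mu_2|\}$, we have $\min\{z^2,z\}\le4\lambda^2\mu_1^2+2\lambda|\mu_2|$. The last three terms of \eqref{eq:id}, divided by $\lambda$, therefore satisfy
\begin{align*}
\E_t[-\mu/2]&\le-\tfrac12\eta g^2+\tfrac12b,\\
\E_t\,\ell&\le\tfrac18\eta g^2+\tfrac12b+\min\bigl\{\tfrac{3B}{2E},\,2\eta M^2\beta^2\bigr\},\\
\E_t[p\,h(\lambda\mu)]/\lambda&\le\tfrac18\eta g^2+2b.
\end{align*}
The second line uses Lemma~\ref{lem:coin} and $\beta\,\E_t|\mu_1|\le\eta\beta Mg\le\eta(g^2/8+2M^2\beta^2)$. The third uses $\lambda\eta M^2\le1/32$. By \eqref{eq:par}, the three lines sum to at most $-\eta(g^2-\xi^2)/4$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Since $1/E=o(\epsilon^2)$, both (a) and (b) give $\xi=\Ocal(T^{-1/4})$ and $1/\lambda=o(T^{-1/4})$. Put
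\[
W_t=e^{\lambda(\Delta_t-2\kappa\xi)},\qquad \alpha=\lambda\eta\xi^2/4.
\]
We may take $M>0$. Then \eqref{eq:par} gives $\alpha T\ge\lambda B$, and $\alpha\le\xi^2/(128M^2)\le1$ for large $T$.

Suppose $\Delta_t\le D$. If $W_t\ge1$, then $\|\nabla J(\theta_t)\|\ge2\xi$ by Assumption~\ref{ass:dom}, and the bound in Lemma~\ref{lem:drift} is at most $1-\alpha$. If $W_t<1$, that bound is at most $1+\alpha$. In either case
\begin{equation}\label{eq:rec}
\E_tW_{t+1}\le(1-\alpha)W_t+2\alpha.
\end{equation}
Let $\nu$ be the first $t$ with $\Delta_t>D$. Multiplying \eqref{eq:rec} by $\mathbf 1_{\{\nu>t\}}\ge\mathbf 1_{\{\nu>t+1\}}$ and iterating gives
\[
\E\bigl[W_T\mathbf 1_{\{\nu>T\}}\bigr]\le e^{-\alpha T}e^{\lambda B}+2\le3.
\]
By Markov's inequality, $\Prob(\nu>T,\ W_T>6/\delta)\le\delta/2$.

Inequality \eqref{eq:rec} also gives $\E W_{\min\{\nu,T\}}\le W_0+2T$. As $W_\nu>e^{\lambda(D-2\kappa\xi)}$, Markov's inequality yields
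\[
\Prob(\nu\le T)\le e^{-\lambda(D-\Delta_0)}+2Te^{-\lambda(D-2\kappa\xi)}\le\delta/2
\]
for large $T$. Thus $W_T\le6/\delta$ with probability at least $1-\delta$, which is the assertion. \qed

\subsection{Consequences of Assumption~\ref{ass:smooth} (Proof of \eqref{eq:LM})}\label{app:smooth}

Let $\psi_k=\nabla\log\pi_\theta(a_k\mid s_k)$. Then $\|G\|\le B\sum_k\gamma^k\|\psi_k\|$, and the Cauchy--Schwarz inequality gives
\[
\E\|G\|^2\le\frac{B^2}{1-\gamma}\sum_k\gamma^k\,\E\|\psi_k\|^2=\frac{B^2\operatorname{tr}F(\theta)}{(1-\gamma)^2}\le\frac{B^2d\sigma}{(1-\gamma)^2}.
\]
Smoothness means that $\theta\mapsto\pi_\theta$ is $C^2$ in the norm $\sup_s\|\pi(\cdot\mid s)\|_1$, with first and second derivatives in unit directions bounded by $C_1$ and $C_2$. The value function solves $V=\pi_\theta(r+\gamma PV)$, where $P$ averages over the next state and $\pi_\theta$ over the action. Hence $V=(I-\gamma\pi_\theta P)^{-1}\pi_\theta r$ is $C^2$ in the supremum norm. Differentiating the fixed-point equation in a unit direction gives
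\[
\|V'\|\le C_1B+\gamma\|V'\|,\qquad \|V''\|\le C_2B+2\gamma C_1\|V'\|+\gamma\|V''\|.
\]
Since $J$ is an average of $V$, we may take $L=C_2B/(1-\gamma)+2\gamma C_1^2B/(1-\gamma)^2$. \qed

\section{Counterexamples}\label{app:counter}

\subsection{A Plateau (Proof of Proposition~\ref{prop:dom})}

Take one state and actions $0,1$ with rewards $0,1$. Let $\pi_\theta(1)$ be a smooth periodic function of $\theta\in\mathbb{R}$ with range $[\frac14,\frac34]$ that equals $\frac14$ on $[-1,1]$. Assumption~\ref{ass:smooth} holds, and $J(\theta)=B\pi_\theta(1)$. At any $\theta_0\in[-1,1]$ the score $\nabla\log\pi_\theta$ vanishes. So every $G_t$ is zero and $\Delta_T=B/2$. \qed

\subsection{Adverse Tie-Breaking (Proof of Proposition~\ref{prop:eps})}

\smartparagraph{The instance.}
The actions are $0$ and $1$, the state is the list of past actions, and $\gamma=\frac14$. In every state, action $1$ has probability $u=1/(1+e^\theta)$. The score of action $a$ is $u-a$, and Assumption~\ref{ass:smooth} holds. We start at $u=\frac13$. Define
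\[
N_k=a_4+\dots+a_{k+3},\qquad K=\min\bigl\{k:\ N_k\ge\max\{40,\,k^{89/90}\}\bigr\}.
\]
There is an \emph{early} reward $1-a_0a_1a_2a_3$ at time $3$ and a \emph{late} reward $1$ at time $K+3$. All other rewards are zero. Thus
\[
G=\gamma^3\Bigl[(1-a_0a_1a_2a_3)\sum_{k\le3}(u-a_k)+\gamma^K\sum_{k\le K+3}(u-a_k)\Bigr].
\]
As $K\ge40$, the second term in the bracket has absolute value below $\frac14$, and $|G|\le1$. If $u\le\frac18$ and exactly one of $a_0,\dots,a_3$ equals $1$, the bracket is at most $-\frac14$. Writing $G^-=\max\{-G,0\}$, we get
\begin{equation}\label{eq:neg}
\E G^-\ge u/256\qquad\text{for }u\le\tfrac18.
\end{equation}

\smartparagraph{Gradient domination.}
We have $J=\gamma^3(1-u^4+Y)$ with $Y(\theta)=\E\gamma^K$. The event $\{K=k\}$ depends on $k$ actions and requires $40$ ones. Its probability is therefore at most $2^ku^{40}$, and the derivative of that probability in $\theta$ is at most $k2^ku^{40}$ in absolute value. Hence $Y+|Y'|\le u^{40}\sum_{k\ge40}(k+1)2^{-k}\le u^4/2$. It follows that $J^*=\gamma^3$, approached as $\theta\to\infty$, and
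\begin{equation}\label{eq:gap}
\tfrac12\gamma^3u^4\le\Delta\le\gamma^3u^4,\qquad J'=\gamma^3\bigl(4u^4(1-u)+Y'\bigr).
\end{equation}
Take $D=\gamma^3/32>\Delta_0$. If $\Delta\le D$, then $u\le\frac12$ and $J'\ge\gamma^3u^4\ge\Delta$. So Assumption~\ref{ass:dom} holds with $\kappa=1$.

\smartparagraph{The delay reveals the parameter.}
We claim that, as $u\to0$,
\begin{equation}\label{eq:K}
K=u^{-90}+\Ocal(u^{-61})\qquad\text{with probability }1-\Ocal(u^{20}).
\end{equation}
A union bound over the positions of $40$ ones gives $\Prob(K\le u^{-1/2})\le u^{20}$. By Hoeffding's inequality, $|N_k/k-u|\le k^{-1/3}$ for all $k>u^{-1/2}$, except with probability at most $\sum_{k>u^{-1/2}}2e^{-2k^{1/3}}=\Ocal(u^{20})$. Exclude both exceptional events. Then $y=K^{-1/90}\le u^{1/180}$ is small and satisfies $y\le N_K/K\le u+y^{30}$. So $y\le2u$, and therefore $K\ge(u+(2u)^{30})^{-90}$. Conversely, $k=\lceil(u-u^{30})^{-90}\rceil$ satisfies $N_k/k\ge u-u^{30}\ge k^{-1/90}$ and $k^{89/90}\ge40$, so $K\le k$. This proves \eqref{eq:K}.

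\smartparagraph{A strip with negative drift.}
Let $\bar\theta=\frac1{18}\ln T$. By \eqref{eq:gap}, it suffices to show that $\Prob(\theta_T\le\bar\theta+1)\to1$. If $\eta\le1/T$, then $\theta_T\le\theta_0+1$, so assume $\eta>1/T$. Below, $T$ is large and all estimates are uniform over the strip $\theta\in[\bar\theta,\bar\theta+1]$. There
\[
u\asymp T^{-1/18},\qquad u^{18}\lesssim\eta\lesssim u^9,\qquad E\asymp u^{-9}\ln T.
\]

Fix a proposal $\theta'=\theta+\eta G$ with $|G|\ge u^4$. Its action probability is $u'=u(1+\Ocal(\eta))$, and
\[
|(u')^{-90}-u^{-90}|\gtrsim u^{-90}\eta|G|\gtrsim u^{-68}.
\]
With probability $1-\Ocal(Eu^{20})$, all $2E$ evaluation rollouts obey \eqref{eq:K} at their respective parameters. Every delay $K$ at the larger of $\theta,\theta'$ then exceeds every delay at the smaller by more than $\log_4E$. Consequently the sum of the $E$ terms $\gamma^K$ is strictly greater at the smaller parameter, and both sums are below $1$. So the early rewards decide the comparison unless their totals tie, in which case the smaller parameter wins.

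The numbers of rollouts that miss the early reward are independent variables $X\sim\mathrm{Bin}(E,u^4)$ and $X'\sim\mathrm{Bin}(E,(u')^4)$. Replacing $X'$ by an independent copy $X''$ of $X$ costs at most $E|(u')^4-u^4|=\Ocal(u^4\ln T)$ in total variation. With $q=\Prob(X=X'')$, symmetry shows that the acceptance probability is
\[
p=\tfrac12(1-q)+q\,\mathbf 1_{\{G<0\}}+\Ocal(u^4\ln T).
\]
By Chebyshev's inequality, $X$ puts mass at least $\frac34$ on at most $1+4\sqrt{Eu^4}$ integers. The Cauchy--Schwarz inequality then gives $q\gtrsim u^{5/2}/\sqrt{\ln T}$.

Now average over $G$. Proposals with $|G|<u^4$ contribute an error of $\Ocal(u^4)$, and $\E G=J'=\Ocal(u^4)$. Since $q\,\E G^-\gtrsim u^{7/2}/\sqrt{\ln T}$ by \eqref{eq:neg},
\begin{equation}\label{eq:back}
\E[pG]=-q\,\E G^-+\Ocal(u^4\ln T)\le-u^4.
\end{equation}

\smartparagraph{The strip is not crossed.}
Let $U_t=\exp\bigl(T^{1/4}(\theta_t-\bar\theta)\bigr)$. Every step has length at most $\eta$, and in the strip $T^{1/4}\eta=\Ocal(T^{-1/4})=o(u^4)$. We use \eqref{eq:back} and the bound $e^x\le1+x+x^2$ for $|x|\le1$. For $\theta_t$ in the strip they give
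\[
\E_tU_{t+1}\le\bigl(1-T^{1/4}\eta u^4+T^{1/2}\eta^2\bigr)U_t\le U_t.
\]
For $\theta_t$ below the strip, $U_{t+1}\le e$. Stop the process when $\theta_t$ first exceeds $\bar\theta+1$. The stopped value of $U$ at time $T$ has mean at most $1+eT$. By Markov's inequality, the strip is crossed by time $T$ with probability at most $(1+eT)e^{-T^{1/4}}$, which tends to $0$. \qed

\end{document}
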